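# The Limits of Fair Initialization of Services from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider must launch $k$ services for users from $m$ demographic groups. It may ask only $k$ users for their preferences, and it otherwise sees only the losses that users incur on deployed services. Bose et al. showed that a reweighted form of $k$-means++ approximates the optimal loss of the worst-off group within a factor $O(m\log k)$. We determine how far this guarantee can be improved, up to constant factors, for all $m$ and $k$.

The answer depends on whether a user's loss reports can be linked across rounds. (i) *Linked reports:* the optimal ratio is $\Theta(m\log(1+k/m))$. In particular, $O(k)$ is achievable for any number of groups, with no additional feedback. (ii) *Anonymous reports:* if the provider sees only a histogram of losses for each group, which is all that the existing algorithm uses, the optimal ratio is $\Theta(m\log(1+k^2/m))$. Both lower bounds are information-theoretic and hold for socially fair $k$-means. Both are matched by new algorithms for any loss family that satisfies approximate triangle inequalities with a fixed constant.

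## 1 Introduction

Consider a provider that offers services $\theta_1,\dots,\theta_k\in\mathbb R^d$ to $n$ users. User $i$ has a preference $\phi_i\in\mathbb R^d$, incurs loss $\mathcal L_i(\theta)$ on service $\theta$, and uses the service that suits them best. The users are partitioned into nonempty groups $\mathcal A_1,\dots,\mathcal A_m$, and the provider wants to solve

$$
\min_{|\Theta|\le k}\ \Phi(\Theta),\qquad \Phi(\Theta)=\max_{g\in[m]}\ \frac1{|\mathcal A_g|}\sum_{i\in\mathcal A_g}\min_{\theta\in\Theta}\mathcal L_i(\theta). \tag{1}
$$

For squared Euclidean losses this is socially fair $k$-means [1, 9].

Bose et al. [4] study this problem when the provider starts with no data. In each of $k$ rounds it asks one user for their preference, deploys a service there, and observes the users' losses. Their algorithm, Fair AcQUIre, selects a user with probability proportional to current loss divided by group size. Its approximation ratio is $O(m\log k)$ [4, Theorem 3.2]. We ask for the best ratio that any algorithm can achieve with this information.

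**Motivation.** Intersecting a few demographic attributes already produces many more groups than services, and a ratio linear in $m$ then says little. There are two possible reasons for the linear dependence.

- **Few preference queries.** A query spent on an outlier can leave a whole cluster without a service, and every group may have its own outliers.
- **Unused feedback.** Fair AcQUIre looks only at current losses. It ignores how each user's loss responded to earlier deployments.

We quantify both effects.

**Contributions.**

- We show that every algorithm with $k$ preference queries has ratio $\Omega(m\log(1+k/m))$, and we give a matching algorithm. It samples from sets of users with similar loss histories, and its ratio is $O(k)$ for every $m$ (cf. Section 3).
- We show that every algorithm using anonymous loss reports has ratio $\Omega(m\log(1+k^2/m))$. So for $m\le k^{2-\varepsilon}$, Fair AcQUIre is optimal among such algorithms (cf. Section 4).
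- We match the second bound for all $m$ by sampling groups in proportion to a power of their average loss (cf. Section 4).

The table gives tight orders of growth for $k\ge2$ and fixed $\varepsilon>0$.

| | $m\le k^{1-\varepsilon}$ | $k\le m\le k^{2-\varepsilon}$ | $m\ge k^2$ |
|---|---|---|---|
| Fair AcQUIre | $m\log k$ | $m\log k$ | $m\log k$ |
| Best with anonymous reports | $m\log k$ | $m\log k$ | $k^2$ |
| Best with linked reports | $m\log k$ | $k$ | $k$ |

### 1.1 Related Work

**Seeding.** Arthur and Vassilvitskii [3] proved that $k$-means++ has ratio $\Theta(\log k)$, and the constants were sharpened in [11, 12]. Ding et al. [8] give tight bounds for the same sampling rule on smooth, strongly convex losses. These results concern the total loss. Pulyassary and Swamy [15] extend adaptive sampling to symmetric norms using $O(k)$ centers, and to $\mathrm{Top}_\ell$ norms using exactly $k$. Objective (1) is not symmetric in the users. To our knowledge, the bound of [4] is the best previous guarantee for it with $k$ preference queries.

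**Socially fair clustering.** When all points are known, a ratio of $O(\log m/\log\log m)$ is achievable in polynomial time [13], as is a constant ratio with $k+m$ centers [10]. Norms of the vector of group costs, which we use in Section 4, are studied with full information in [6].

**Techniques we build on.** The accounting by covered clusters and wasted samples comes from [3] and Dasgupta [7], and our potential in Appendix D is an $\ell_q$ version of Dasgupta's. Counting a sample as progress only when it is well placed in its cluster appears in [2, 11]. Ranking sets by weight times radius goes back to Mettu and Plaxton [14]. The instance in Appendix B is a multi-group version of the standard hard instances for $k$-means++ [3, 12]. Query lower bounds for clustering in a different, ordinal model appear in [5].

**Notation and Terminology.** Write $\mathcal L_i(\Theta)=\min_{\theta\in\Theta}\mathcal L_i(\theta)$. A user $i\in\mathcal A_g$ has weight $\mu_i=1/|\mathcal A_g|$, and $\mu(S)=\sum_{i\in S}\mu_i$. The selected users are $J_0,\dots,J_{k-1}$. At *time* $t$ the deployed services are $\Theta_t=\{\phi_{J_0},\dots,\phi_{J_{t-1}}\}$ and the losses are $\ell_i^t=\mathcal L_i(\Theta_t)$. The *mass* of a set of users is $x_t(S)=\sum_{i\in S}\mu_i\ell_i^t$. We write $\mathbb E_t$ for expectation given $J_0,\dots,J_{t-1}$, and $p_t$ for the corresponding conditional law of $J_t$.

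## 2 Problem Setup

Losses are nonnegative and satisfy the two assumptions of [4], which we state with a uniform constant.

**Assumption 2.1 (Unique Minimizer).** $\mathcal L_i(\theta)=0$ if and only if $\theta=\phi_i$.

**Assumption 2.2 (Approximate Triangle Inequalities).** There is $K\ge1$ such that, for all users $i,j$ and all $\theta$,

1. $\mathcal L_i(\theta)\le K\big(\mathcal L_j(\theta)+\mathcal L_j(\phi_i)\big)$;
2. $\mathcal L_i(\phi_j)\le K\big(\mathcal L_i(\theta)+\mathcal L_j(\theta)\big)$.

Metrics have $K=1$ and the squared Euclidean loss has $K=2$. In this notation the ratio proved in [4] is at most $4K^2m(2+\ln k)$.

**Objective.** Let $\Theta_{\rm fair}$ minimize (1), with value $\mathrm{OPT}$. It partitions the users into $k$ *clusters*, some possibly empty. Put $r_i=\mathcal L_i(\Theta_{\rm fair})$. For every group $g$, and for users $i,j$ in a common cluster,

$$
\sum_{i\in\mathcal A_g}\mu_ir_i\le \mathrm{OPT},\qquad \mathcal L_i(\phi_j)\le K(r_i+r_j). \tag{2}
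$$

An algorithm has *ratio* $\rho$ if its output satisfies $\mathbb E\,\Phi(\Theta_k)\le\rho\cdot\mathrm{OPT}$ on every instance with the given $m$ and $k$.

**Definition 2.3.** A *seeding algorithm* knows the groups and runs for $k$ rounds. In each round it selects a user, learns that user's preference, deploys a service there, and observes the current loss $\ell_i^t$ of every user $i$.

**Definition 2.4.** A seeding algorithm is *anonymous* if it observes only the multiset of current losses in each group. It selects by naming a group and one of that group's loss values, and it receives the preference of a uniformly random user who fits this description. In the first round it names only a group. It may remember everything it has observed.

Fair AcQUIre is anonymous. Improving on it involves two difficulties.

**Challenge 1.** A user who represents a cluster well enough for one group may be a poor representative for another group that has more weight there.

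**Challenge 2.** The loss left behind by a poor representative attracts later queries to a cluster that already has a service. The provider does not know $\mathrm{OPT}$, so it cannot recognize this leftover loss by its size.

## 3 Algorithm & Main Results

For a user $j$, a group $g$ and a time $t\ge1$, define the *cohort*

$$
\mathcal C_t(j,g)=\Big\{i\in\mathcal A_g:\ \tfrac1{2K}\,\ell_j^s\le\ell_i^s\le2K\,\ell_j^s\ \text{ for all }1\le s\le t\Big\}.
$$

Let $\mathcal E_t(\tau)$ be the union of all cohorts at time $t$ whose mass is at least $\tau$. To *sample from* a set $S$ is to select $i\in S$ with probability $\mu_i\ell_i^t/x_t(S)$.

> **Algorithm 1: Cohort Seeding**
>
> 1. Select a uniformly random user $J_0$ from a uniformly random group. Deploy $\phi_{J_0}$.
> 2. For $t=1,\dots,k-1$, perform lines 3–7.
> 3. Observe the losses $\ell^t_i$, and stop if all are zero. If $t=1$, set $\tau=2x_1([n])$.
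> 4. Set $v_t=k-t$ if $m\le k$, and $v_t=1$ if $m>k$.
> 5. While $x_t(\mathcal E_t(\tau/2))<v_t\tau/2$, halve $\tau$. Call the result $\tau_t$, and put $Z_t=x_t(\mathcal E_t(\tau_t))$.
> 6. With probability $\min\{1,Z_t/(v_t\tau_t)\}$, sample $J_t$ from $\mathcal E_t(\tau_t)$. Otherwise sample it from $\mathcal E_t(\tau_t/2)$.
> 7. Query and deploy $\phi_{J_t}$.

- **User behavior (line 3).** The feedback is the same as in [4]. The cohorts and their masses can be updated with $O(n^2)$ operations per round.
- **Threshold (lines 4–5).** For $m\le k$, the threshold tracks the mass available per remaining service. For $m>k$, it tracks the largest cohort mass. The loop ends because every user belongs to a cohort.
- **User selection (line 6).** A user who belongs only to light cohorts is not selected.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the output of Algorithm 1 satisfies*

$$
\mathbb E\,\Phi(\Theta_k)\le CK^6\,m\ln\!\Big(1+\frac km\Big)\cdot\mathrm{OPT}\le CK^6\,k\cdot\mathrm{OPT},
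$$

*where $C$ is an absolute constant.*

The proof is in Appendix A. Suppose that the algorithm returns to a cluster that already has a service. Either the selected user is itself poorly placed, or their loss fell sharply when that service was deployed. In the second case the losses of their entire cohort fell in the same round. So the cohort lies near the earlier service, and its mass can be charged to the error of that one selection. Each selection is charged at most once in this way, which resolves Challenge 2. Up to a factor depending on $K$, the expected charges sum to $\sum_{v\le k}\min\{1,m/v\}\cdot\mathrm{OPT}$.

**Theorem 3.2.** *For all $m,k\ge1$, each of the following has ratio at least $\frac12m\ln(1+k/m)$:*

*(a) every seeding algorithm, for the squared Euclidean loss in dimension $k+m$;*

*(b) every algorithm that makes at most $k$ preference queries, for the metric loss $\mathcal L_i(\theta)=\mathbf 1[\theta\ne\phi_i]$ on $\mathbb R$. This holds even if it may observe all users' losses on any finite number of trial services and then output any $k$ points.*

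The proof is in Appendix B. There we also show that Fair AcQUIre has ratio at least $(m-1)\ln k$, so Theorem 3.1 could not come from a better analysis of that algorithm.

## 4 Anonymous Feedback

Algorithm 1 follows individual users over time, which a provider may be unable or unwilling to do. The next theorem gives the cost of not doing so.

**Theorem 4.1.** *For all $m,k\ge1$, every anonymous seeding algorithm has ratio at least $\frac1{128}m\ln(1+k^2/m)$ for the squared Euclidean loss in dimension $O(k+m)$.*

The construction, in Appendix C, makes two errors multiply. The groups are divided into classes, one of which is secretly special. Each other group has a decoy user near a remote cluster of the special class, so the provider risks selecting a decoy with every class it tries. A service at a decoy leaves loss behind in every special group. In a histogram, this loss looks the same as the loss of unserved clusters, and it diverts later queries. A second, indistinguishable scenario prevents the provider from serving those clusters first.

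The matching algorithm is a small change to Fair AcQUIre, which is the case $q=1$.

> **Algorithm 2: Power Seeding with exponent $q>1$**
>
> 1. Set $\ell_i^0=1$ for all $i$. For $t=0,\dots,k-1$, perform lines 2–3, stopping if all losses are zero.
> 2. Choose a group $g$ with probability proportional to $x_t(\mathcal A_g)^q$.
> 3. Sample $J_t$ from $\mathcal A_g$. Query and deploy $\phi_{J_t}$.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, Algorithm 2 has ratio at most*

$$
24K^2\,\frac m\beta\Big(\frac{k^2}m\Big)^{\beta},\qquad\text{where }\beta=1-\frac1q .
$$

*Take $\beta=1/\ln(k^2/m)$ if $m\le k^2/e^2$, and $q=\max\{2,\ln m\}$ otherwise. The ratio is then $O\big(K^2m\ln(1+k^2/m)\big)$.*

The proof, in Appendix D, carries out the $k$-means++ analysis in the $\ell_q$ norm of the group losses. Challenges 1 and 2 each cost a factor of order $k^\beta$.

## 5 Conclusion

For fixed $K$, the optimal ratio for fair initialization with $k$ preference queries is $\Theta(m\log(1+k/m))$ with linked reports and $\Theta(m\log(1+k^2/m))$ with anonymous reports. When groups are numerous, anonymity raises the ratio from order $k$ to order $k^2$.

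The dependence on $K$ remains open. Algorithm 1 needs an upper bound on $K$ and our analysis loses $K^6$, whereas Fair AcQUIre and Algorithm 2 need no such bound and lose $K^2$. Our bounds also use the worst pair of users, where [4] averages within clusters.

## References

[1] M. Abbasi, A. Bhaskara, S. Venkatasubramanian. Fair clustering via equitable group representations. FAccT, 2021.

[2] A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for $k$-means clustering. APPROX, 2009.

[3] D. Arthur, S. Vassilvitskii. $k$-means++: The advantages of careful seeding. SODA, 2007.

[4] A. Bose, M. Curmei, D. L. Jiang, J. Morgenstern, S. Dean, L. J. Ratliff, M. Fazel. Initializing services in interactive ML systems for diverse users. NeurIPS, 2024. arXiv:2312.11846.

[5] J. Burkhardt, I. Caragiannis, K. Fehrs, M. Russo, C. Schwiegelshohn, S. Shyam. Low-distortion clustering with ordinal and limited cardinal information. arXiv:2402.04035.

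[6] E. Chlamtáč, Y. Makarychev, A. Vakilian. Approximating fair clustering with cascaded norm objectives. SODA, 2022.

[7] S. Dasgupta. Algorithms for $k$-means clustering. Lecture notes, UC San Diego, 2013.

[8] L. Ding, Z. Chen, X. Wang, W. Yin. Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070.

[9] M. Ghadiri, S. Samadi, S. Vempala. Socially fair $k$-means clustering. FAccT, 2021.

[10] M. Ghadiri, M. Singh, S. Vempala. Constant-factor approximation algorithms for socially fair $k$-clustering. arXiv:2206.11210.

[11] H. Kaplan, D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544.

[12] K. Makarychev, A. Reddy, L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. NeurIPS, 2020.

[13] Y. Makarychev, A. Vakilian. Approximation algorithms for socially fair clustering. COLT, 2021.

[14] R. Mettu, C. G. Plaxton. The online median problem. SIAM Journal on Computing, 2003.

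[15] H. Pulyassary, C. Swamy. Adaptive sampling for minimum-norm $k$-clustering. arXiv:2607.12421.

## A Proof of Theorem 3.1

Both of our algorithms select only users with positive loss. If there are at most $k$ distinct preferences, they end with zero loss. Otherwise they never stop early, and we assume this case here and in Appendix D. For $k=1$, (2) gives ratio $2K$, so let $k\ge2$.

Put $\Lambda=8K^3$, $\tau_k=\tau_{k-1}$ and $\mathcal E_t=\mathcal E_t(\tau_t)$. For a user $j$, define

$$
N(j)=\{i:\mathcal L_i(\phi_j)\le\Lambda r_j\},\qquad w(j)=\max_g\mu\big(N(j)\cap\mathcal A_g\big)\le1 .
$$

**Definition A.1.** User $j$ is *far* at time $t\ge1$ if $\ell_j^t>\Lambda^2r_j$. All users are far at time $0$. The selection $J_t$ is *far* if that user is far at time $t$. A cluster is *covered* by the first far selection from it. A selection that covers no cluster is *wasted*. The *charge* of $J_t$ is

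$$
\chi_t=\begin{cases}2\Lambda\,w(J_t)\,r_{J_t}&\text{if }J_t\text{ is far},\\ \tau_t&\text{otherwise.}\end{cases}
$$

A user who is far at time $t$ is far at all earlier times. Let $u_t$ be the number of clusters not covered by $J_0,\dots,J_{t-1}$. Then $u_t\ge k-t\ge v_t$ for $1\le t<k$, and $u_k$ is the number of wasted selections.

**Lemma A.2.**

*(a) If $i,j$ share a cluster and $r_i\le r_j$, then $\mathcal L_i(\phi_j)\le2Kr_j$, and so $i\in N(j)$.*

*(b) If $J_t\in N(j)$, then $j$ is not far at any time after $t$.*

*(c) If $j$ is far at time $t\ge1$, then $N(j)\cap\mathcal A_g\subseteq\mathcal C_t(j,g)$ for every $g$.*

*Proof.* Part (a) follows from (2). For $i\in N(j)$, Assumption 2.2(2) with $\theta=\phi_j$ gives $\mathcal L_j(\phi_i)\le K\Lambda r_j\le\Lambda^2r_j$, which proves (b).

For (c), let $1\le s\le t$. Since $j$ is far at time $s$, we have $K^2\Lambda r_j\le\ell_j^s/2$. Minimizing Assumption 2.2(1) over $\theta\in\Theta_s$ gives

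$$
\ell_j^s\le K\ell_i^s+K\Lambda r_j\le K\ell_i^s+\tfrac12\ell_j^s,\qquad \ell_i^s\le K\ell_j^s+K^2\Lambda r_j\le2K\ell_j^s. \qquad\square
$$

The next lemma is where loss histories are used.

**Lemma A.3.** *On every run, $u_k\tau_k\le\sum_{t=0}^{k-1}\chi_t$.*

*Proof.* Thresholds never increase, so it suffices to bound the sum of $\tau_t$ over wasted selections. A selection that is not far has $\chi_t=\tau_t$. Now let $j=J_t$ be far and wasted, and let $j'=J_s$ be the most recent earlier far selection from the same cluster. The map $t\mapsto s$ is injective, so it suffices to prove $\tau_t\le\chi_s$.

We have $\Lambda^2r_j<\ell_j^t\le K(r_j+r_{j'})$, which forces $r_j\le r_{j'}$. Hence $j\in N(j')$ and $\ell_j^{s+1}\le2Kr_{j'}$.

Since $j$ was selected, it lies in a cohort $\mathcal C$ at time $t$ with $x_t(\mathcal C)\ge\tau_t/2$. The losses of any two members of $\mathcal C$ are within a factor $4K^2$ at all times $1,\dots,t$. So each $i\in\mathcal C$ has

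$$
\ell_i^{s+1}\le4K^2\ell_j^{s+1}\le\Lambda r_{j'} .
$$

If $s\ge1$, Lemma A.2(c) applied to $j'$ also gives

$$
\ell_i^s\ge\frac{\ell_j^s}{4K^2}\ge\frac{\ell_{j'}^s}{8K^3}>\Lambda r_{j'} .
$$

Thus the loss of $i$ strictly decreased when $\phi_{j'}$ was deployed, and $\mathcal L_i(\phi_{j'})=\ell_i^{s+1}$. This equality is immediate if $s=0$. It follows that $\mathcal C\subseteq N(j')$. As $\mathcal C$ lies within one group,

$$
\tau_t/2\le x_t(\mathcal C)\le w(j')\Lambda r_{j'}=\chi_s/2. \qquad\square
$$

**Lemma A.4.** *Let $1\le t<k$ and $D_t=\max\{Z_t,v_t\tau_t\}$.*

*(a) $\mathcal E_{t+1}(\tau)\subseteq\mathcal E_t(\tau)$ for all $\tau$. If $t=1$ or $\tau_t<\tau_{t-1}$, then $Z_t<v_t\tau_t$. If $m>k$, then $\mathcal E_t=\emptyset$.*

*(b) $p_t(i)\le3\mu_i\ell_i^t/D_t$ for all $i$, and $p_t(i)\ge\mu_i\ell_i^t/D_t$ for $i\in\mathcal E_t$.*

*(c) $\mathbb E_t\big[\tau_t\,r_{J_t}/\ell^t_{J_t}\big]\le3\min\{1,m/v_t\}\,\mathrm{OPT}$.*

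*Proof.* (a) Cohorts shrink and losses decrease with time, which gives the inclusion. If line 5 halves $\tau$, its last successful test states that $Z_t<v_t\tau_t$. If $t=1$ and no halving occurs, then $Z_1=0$. When $m>k$, the inequality $Z_t<\tau_t$ forces $\mathcal E_t=\emptyset$, and by the inclusion this persists while the threshold is unchanged.

(b) The first branch of line 6 has probability $Z_t/D_t$, so it contributes exactly $\mu_i\ell_i^t/D_t$ for $i\in\mathcal E_t$. The second branch is possible only if $D_t=v_t\tau_t$. It samples from a set of mass $Z'\ge v_t\tau_t/2$, so it contributes at most $2\mu_i\ell_i^t/D_t$.

(c) Suppose that $a$ groups meet $\mathcal E_t$. Each contributes mass at least $\tau_t$, so $D_t\ge\max\{a,v_t\}\tau_t$. By (2), the first branch contributes at most $\tau_ta\,\mathrm{OPT}/D_t\le\min\{1,m/v_t\}\mathrm{OPT}$. If $a'$ groups meet $\mathcal E_t(\tau_t/2)$, then $Z'\ge\max\{a',v_t\}\tau_t/2$. So the second branch contributes at most twice this bound. $\square$

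**Lemma A.5.** *We have $\mathbb E\chi_0\le2\Lambda\,\mathrm{OPT}$, and for $1\le t<k$,*

$$
\mathbb E_t\chi_t\le3\Lambda^2\min\{1,m/v_t\}\,\mathrm{OPT}+12K\Lambda\,\mathbf 1[m\le k]\sum_{j\text{ far at }t}\mu_jr_j\,p_t(N(j)).
$$

*Proof.* The first claim follows from $w\le1$ and (2). For the second, call $j$ *heavy* if it is far at time $t$ and $w(j)\ell_j^t\ge2K\tau_t$.

Suppose that $J_t=j$ is not heavy. If $j$ is not far, then $\chi_t=\tau_t\le\Lambda^2\tau_tr_j/\ell_j^t$. If $j$ is far, then $\chi_t\le4K\Lambda\tau_tr_j/\ell_j^t\le\Lambda^2\tau_tr_j/\ell_j^t$. Lemma A.4(c) bounds these outcomes by the first term.

Now let $j$ be heavy, and let group $g$ attain $w(j)$. By Lemma A.2(c), the set $N(j)\cap\mathcal A_g$ lies in a cohort and has mass at least $w(j)\ell_j^t/(2K)\ge\tau_t$. It is therefore contained in $\mathcal E_t$. By Lemma A.4, this implies $m\le k$ and $p_t(N(j))\ge w(j)\ell_j^t/(2KD_t)$. So $j$ contributes at most

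$$
\frac{3\mu_j\ell_j^t}{D_t}\cdot2\Lambda w(j)r_j\le12K\Lambda\,\mu_jr_j\,p_t(N(j)). \qquad\square
$$

It remains to compare the mass of uncovered clusters with the threshold. For a cluster $\mathcal B$ uncovered at time $t$, let $y_t(\mathcal B)$ be the mass of its far users that lie in $\mathcal E_t$. Define

$$
U_t=\sum_{\mathcal B\text{ uncovered}}y_t(\mathcal B),\qquad z_t=\frac{U_t}{u_t\tau_t},\qquad R_t=\max\{1,z_t\},
$$

with $z_t=0$ if $u_t=0$, and $R_0=1$.

**Lemma A.6.** *We have $R_1=1$ and $R_{t+1}\le2R_t$. For $1\le t\le k$, $\ \mathbb E_t\max_{t\le s\le k}R_s\le15R_t$.*

*Proof.* Since $U_t\le Z_t$ and $u_t\ge v_t$, Lemma A.4(a) gives $z_t<1$ whenever $t=1$ or the threshold has just decreased. While the threshold is unchanged, each $y_t(\mathcal B)$ is nonincreasing. Also $u_t$ drops by at most one per round. The first two claims follow.

Let $\psi(z)=1+(z-1)_+^2$ and $c_u=\prod_{i=1}^{u-1}(1+2/i^2)$, so that $1\le c_u\le e^{\pi^2/3}<27$. We show that $V_t=c_{u_t}\psi(z_t)$ is a supermartingale. A decrease of the threshold puts $\psi$ at its minimum, so the upper bounds below hold whether or not one occurs. Write $u=u_t$ and $z=z_t$.

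If $J_t$ is wasted, or covers the last uncovered cluster, then $V_{t+1}\le V_t$. Otherwise $u\ge2$, and we condition on the event that $J_t$ covers a cluster.

*Case $z\le1$.* Then $z_{t+1}\le u/(u-1)$, so $\psi(z_{t+1})\le1+(u-1)^{-2}$.

*Case $z>1$.* Then $Z_t>v_t\tau_t$, so $J_t$ is sampled from $\mathcal E_t$. The newly covered cluster is $\mathcal B$ with conditional probability $\pi_{\mathcal B}=y_t(\mathcal B)/U_t$. Removing it multiplies $U_t/u$ by $1+\frac{1-u\pi_{\mathcal B}}{u-1}$. Hence $\psi(z_{t+1})\le\psi(z+z\xi)$, where

$$
\xi=\frac{1-\min\{u\pi_{\mathcal B},2\}}{u-1},\qquad|\xi|\le\frac1{u-1}.
$$

Summing the inequality $\pi\min\{u\pi,2\}\ge2\pi-1/u$ over the $u$ clusters shows that $\xi$ has nonpositive mean. Moreover $\psi(z+z\xi)\le\psi(z)+\psi'(z)z\xi+z^2\xi^2$ and $z^2\le2\psi(z)$.

In both cases the conditional mean of $\psi(z_{t+1})$ is at most $\psi(z)(1+2/(u-1)^2)=\psi(z)c_u/c_{u-1}$. So $V_t$ is a supermartingale.

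Finally, $R_t^2/2\le V_t\le27R_t^2$. By the maximal inequality for nonnegative supermartingales, the conditional probability that $\max_{s\ge t}R_s\ge\lambda$ is at most $\min\{1,54R_t^2/\lambda^2\}$. Integrating over $\lambda$ gives $2\sqrt{54}\,R_t<15R_t$. $\square$

**Proof of Theorem 3.1.** Fix a group $g$ and split its users at time $k$ into three kinds.

- *Users who are not far* have total mass at most $\Lambda^2\mathrm{OPT}$.
- *Far users in a cluster covered by $j=J_t$.* Such a user $i$ has $r_i\le r_j$, since otherwise (2) would give $\ell_i^k\le2Kr_i$. By Lemma A.2(a), these users have mass at most $2Kw(j)r_j\le\chi_t$.
- *Far users in an uncovered cluster $\mathcal B$.* Let $j$ be the one with the largest $r_j$. By Lemma A.2(a) and (c), they all lie in $\mathcal C_k(j,g)$. Either their mass is below $\tau_k$ or they all belong to $\mathcal E_k$. So their mass is at most $\tau_k+y_k(\mathcal B)$.

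The third kind contributes at most $u_k\tau_k+U_k\le2R_ku_k\tau_k$ in total. These bounds do not depend on $g$, so Lemma A.3 gives

$$
\Phi(\Theta_k)\le\Lambda^2\mathrm{OPT}+3R_k\sum_{t=0}^{k-1}\chi_t .
$$

The charge $\chi_t$ is determined at time $t+1$. By Lemma A.6,

$$
\mathbb E[R_k\chi_t]\le15\,\mathbb E[R_{t+1}\chi_t]\le30\,\mathbb E[R_t\,\mathbb E_t\chi_t],\qquad \mathbb E R_t\le15 .
$$

By Lemma A.2(b), for each $j$ there is at most one $t$ at which $j$ is far and $J_t\in N(j)$. Therefore

$$
\sum_{t=1}^{k-1}\mathbb E\big[R_t\mathbf 1[j\text{ far at }t]\,p_t(N(j))\big]\le\mathbb E\max_tR_t\le15 .
$$

Combining these bounds with Lemma A.5 and $\sum_j\mu_jr_j\le m\,\mathrm{OPT}$ yields

$$
\mathbb E\,\Phi(\Theta_k)\le\Big[\Lambda^2+90\Big(2\Lambda+45\Lambda^2\sum_{t=1}^{k-1}\min\{1,m/v_t\}+180K\Lambda\,m\,\mathbf 1[m\le k]\Big)\Big]\mathrm{OPT}.
$$

The sum is at most $m+m\ln(k/m)$ if $m\le k$, and at most $k$ otherwise. Since $m\ln(1+k/m)\ge\min\{m,k\}\ln2$ and $\Lambda^2=64K^6$, the theorem follows. $\square$

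## B Proof of Theorem 3.2

Split $P$ sites into $a$ blocks whose sizes $b_1,\dots,b_a\ge0$ differ by at most one. Define

$$
H(a,P)=\sum_{\alpha=1}^a\sum_{u=1}^{b_\alpha}\frac1u=\sum_{v=1}^P\frac1{\lceil v/a\rceil}\ \ge\ \sum_{v=1}^P\frac a{v+a-1}\ \ge\ a\ln\Big(1+\frac Pa\Big). \tag{3}
$$

**Lemma B.1.** *Let $s,h>0$. A player repeatedly names a block that has $u\ge1$ sites not yet found. Given the past, it finds a new site of that block with probability at most $us/(us+h)$, and otherwise it loses. Then it fails to find all $P$ sites with probability at least $hH/(s+hH)$, where $H=H(a,P)$.*

*Proof.* By induction on the number of sites left, the success probability is at most $\prod_\alpha\prod_{u\le b_\alpha}(1+h/(us))^{-1}$, whatever order the player uses. This product is at most $(1+hH/s)^{-1}$. $\square$

**Proof of Theorem 3.2.** Split $k$ *popular* sites evenly into $a=\min\{m,k\}$ blocks, and let $b\ge1$ be the smallest block size. Assign a block to each group so that every block is used. A group has $s$ users at each site of its block, and one outlier at a site of its own. Permute the users of each group uniformly at random.

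For (a), place the $k+m$ sites at distinct standard basis vectors divided by $\sqrt2$. For (b), place them at independent uniform points of $[0,1]$. In both cases a user has loss $1$ at every site but their own. Serving the popular sites shows that $\mathrm{OPT}\le1/(bs+1)$.

We strengthen the algorithm by revealing, with each query, the queried user's site and all users at it. This determines all losses on services at revealed sites. In (b), the unrevealed locations remain independent and uniform. So any other trial or output service almost surely has loss $1$ for everyone, and trials give no further information.

Unless the $k$ queries find all $k$ popular sites, the output therefore has

$$
\Phi\ge \frac s{(b+1)s+1}\ge\frac s{2(bs+1)}.
$$

Suppose that every query so far has found a new popular site. A group whose block has $u$ sites left then has $us+1$ unlocated users, and each is equally likely to be the outlier. A query to a located user finds nothing. Thus Lemma B.1 applies with $h=1$ and $H=H(a,k)=H(m,k)$, giving

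$$
\rho\ge\frac s2\cdot\frac H{s+H}.
$$

Let $s\to\infty$ and apply (3). $\square$

**Remark B.2.** For Fair AcQUIre, let group 1 have $s$ users at each of the $k$ popular sites, and let every other group have $ks$ users at the first site. Give each group one outlier. Then $\mathrm{OPT}\le1/(ks+1)$, and missing a popular site costs at least $s/(ks+1)$.

The first selection hits the first site with probability at least $\frac{m-1}m\cdot\frac{ks}{ks+1}$. After that, with $u$ sites left and no outlier yet selected, a selection finds a new site with probability $us/(us+m)$. Lemma B.1 with $s\to\infty$ shows that the ratio is at least $(m-1)H(1,k-1)\ge(m-1)\ln k$.

## C Proof of Theorem 4.1

If $m=1$ or $k<8$, the claim follows from Theorem 3.2(a), because then $\ln(1+k/m)\ge\frac18\ln(1+k^2/m)$. Otherwise set

$$
Q=\min\{m,\lfloor k/4\rfloor\}\ge2,\qquad a=\lfloor m/Q\rfloor,\qquad P=k-Q-2\ge k/2 .
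$$

Split $P$ evenly into $b_1\ge\dots\ge b_a\ge0$. Fix integers $s\ge1$, $n_0>Ps+k$ and $M>s$, and an anonymous algorithm with finite ratio $\rho$.

**Geometry.** Users sit at *sites*, and each site belongs to a *region*. Assign distinct coordinates of $\mathbb R^{3k}$ to all regions and sites, uniformly at random. Place each site at

$$
\sqrt{(M-1)/2}\;e_{\rm region}+e_{\rm site}/\sqrt2 .
$$

Distinct sites have squared distance $1$ within a region and $M$ across regions.

**Groups.** Every group has $n_0$ users. Form $Q$ classes of $a$ groups each, and choose one class uniformly at random to be *special*. The other classes are *ordinary*. The $\alpha$-th group of each class has $k$ *remote* users and $b_\alpha s$ *local* users. All other users, including those of the $m-Qa$ leftover groups, sit at the *anchor* site of the *home* region.

- Local users of ordinary classes sit at a single *common* site in the home region.
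- Local users of the $\alpha$-th special group occupy $b_\alpha$ *private* sites in the home region, with $s$ users at each. There are $P$ private sites in all.
- Each ordinary class has its own region with one site. This site holds $k-1$ remote users from each group of the class.
- The last remote user of each ordinary group is a *decoy*. All decoys share one site.

**Scenarios.** The two scenarios differ in where the remote users of the special class sit.

- In *Scenario I* they occupy $k-Q$ further regions, with one site in each. The decoy site is a second site in one of these regions.
- In *Scenario II* they all sit at one site of a single further region. The decoy site is a second site in that region.

Scenario I has exactly $k$ regions, so $\mathrm{OPT}\le1$. In Scenario II there are exactly $2+P+Q=k$ sites other than the decoy site, so $\mathrm{OPT}\le1/n_0$.

Let $A$ be the event that the first service is at the anchor. It is independent of the special class, and $\Pr[A]\ge1-(Ps+k)/n_0$. On $A$, follow the algorithm until the first of these events:

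- a *deviation*: it names a loss value other than $M$;
- a *trap*: it selects a decoy;
- a *discovery*: it selects a remote user of the special class.

Each earlier round, after the first, serves the region of a new ordinary class. So one of these events occurs within $Q$ further rounds. Below, each name refers to the event that it occurs first.

**Lemma C.1.** *In Scenario II,*

$$
\Pr[A\cap\mathrm{trap}]\ge\Pr[A]\,\frac{Q-1}{4k}-\frac{\rho\,n_0}M .
$$

*Proof.* Before any of the three events, the observations are as follows. Anchor users have loss $0$ and local users have loss $1$. In a class not yet named after round one, each group has $k$ users with loss $M$. In a class already named, each group has one user with loss $M$, and its other remote users have loss $0$. Each revealed preference uses two fresh uniformly random coordinates.

These observations have the same law in both scenarios, and for every choice of the special class among those not yet named. So the three events have the same probabilities in both scenarios, and the special class remains uniform among the classes not yet named.

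Let $f(x)$ be the largest possible conditional probability of a discovery when $x$ classes have not been named. Naming loss $M$ in an already named class selects a decoy. Naming it in a new class gives a discovery with probability $1/x$, and otherwise selects a decoy with probability $1/k$. Thus $f(1)\le1$ and

$$
xf(x)\le1+(1-1/k)(x-1)f(x-1).
$$

Since $(1-1/k)^i\le1-i/(2k)$ for $0\le i\le k$, we get

$$
f(Q)\le\frac1Q\sum_{i=0}^{Q-1}\Big(1-\frac1k\Big)^i\le1-\frac{Q-1}{4k}.
$$

A deviation places a service in a region that already has one. In Scenario I some region then ends with no service, so $\Phi\ge M/n_0$. Since $\mathbb E\,\Phi\le\rho$ in that scenario, $\Pr[A\cap\mathrm{deviation}]\le\rho n_0/M$. Subtracting the probabilities of discovery and deviation from $\Pr[A]$ proves the lemma. $\square$

**Lemma C.2.** *In Scenario II, condition on $A$ and a trap. Then $\Phi(\Theta_k)\ge s/n_0$ with probability at least $kH/(s+kH)$, where $H=H(a,P)$.*

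*Proof.* To achieve $\Phi<s/n_0$, the algorithm needs a service in each of the $Q$ regions other than home, at the common site, and at each private site. With the anchor, these account for all $k$ services. So it must never place a second service in the special region, where the decoy site already has one.

The $k$ remote users of each special group now have loss $1$. A private site can be selected only by naming its group and the loss value $1$. If that group has $u$ unserved private sites, the description fits $us$ local users and $k$ remote users. Selecting a remote user places a second service in the special region. Lemma B.1 therefore applies with $h=k$. $\square$

**Proof of Theorem 4.1.** In Scenario II we have $\mathbb E\,\Phi\le\rho/n_0$. The two lemmas give

$$
\rho\ge\Big[\Big(1-\frac{Ps+k}{n_0}\Big)\frac{Q-1}{4k}-\frac{\rho n_0}M\Big]\cdot\frac{s\,kH}{s+kH}.
$$

Let $M\to\infty$, then $n_0\to\infty$, then $s\to\infty$. This yields $\rho\ge(Q-1)H/4$. The function $a\mapsto a\ln(1+P/a)$ is increasing, and $a\ge m/(2Q)$. So by (3),

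$$
\rho\ge\frac Q8\cdot\frac m{2Q}\ln\Big(1+\frac{kQ}m\Big)=\frac m{16}\ln\Big(1+\frac{kQ}m\Big).
$$

If $Q=m$, the logarithm equals $\ln(1+k)\ge\frac12\ln(1+k^2/m)$. Otherwise $Q\ge k/8$, and by concavity it is at least $\frac18\ln(1+k^2/m)$. $\square$

## D Proof of Theorem 4.2

In this appendix a cluster is *covered* by the first selection from it, and later selections from it are *wasted*. All norms are $\ell_q$ norms on $\mathbb R^m$. For a set $S$ of users, define

$$
F^t_g(S)=x_t(S\cap\mathcal A_g),\qquad o_g(S)=\sum_{i\in S\cap\mathcal A_g}\mu_ir_i,\qquad F^t=F^t([n]).
$$

Put $\lambda_{t,g}=(F_g^t/\|F^t\|)^{q-1}$. Then $\sum_g\lambda_{t,g}^{1/\beta}=1$, and $p_t(j)=\lambda_{t,g}\mu_j\ell_j^t/\|F^t\|$ for $j\in\mathcal A_g$. Since $F^t_g(S)\le F^t_g$,

$$
\|F^t(S)\|^q\le\sum_g(F_g^t)^{q-1}F_g^t(S)=p_t(S)\,\|F^t\|^q. \tag{4}
$$

Let $\Delta_t=\|F^{t+1}(\mathcal B)\|$ if $J_t$ covers $\mathcal B$, and $\Delta_t=0$ if $J_t$ is wasted. Let $\Delta=\sum_{t<k}\Delta_t$.

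**Lemma D.1.** $\mathbb E\Delta\le6K^2k^\beta m^{1/q}\,\mathrm{OPT}$.

*Proof.* Suppose that $J_t=j$ covers $\mathcal B$. We claim that every $i\in\mathcal B$ satisfies

$$
\ell_i^{t+1}\le2Kr_i+4K^2\ell_i^t\,r_j/\ell_j^t. \tag{5}
$$

If $r_i\ge r_j$, this follows from (2). Otherwise $y=\mathcal L_i(\phi_j)\le2Kr_j$, which settles the case $t=0$. For $t\ge1$, Assumption 2.2(1) gives $\ell_j^t\le2K\max\{\ell_i^t,y\}$. Hence $\ell_i^{t+1}=\min\{\ell_i^t,y\}\le2K\ell_i^ty/\ell_j^t$, and (5) follows.

Thus $\Delta_t\le2K\|o(\mathcal B)\|+4K^2\|F^t(\mathcal B)\|\,r_j/\ell_j^t$. Averaging over $j$ and using (4),

$$
\mathbb E\Delta\le2K\sum_{\mathcal B}\|o(\mathcal B)\|+4K^2\,\mathbb E\sum_{t<k}\ \sum_{\mathcal B\text{ uncovered at }t}\ \sum_go_g(\mathcal B)\,p_t(\mathcal B)^{1/q}\lambda_{t,g}.
$$

By Hölder's inequality and (2),

$$
\sum_{\mathcal B}\|o(\mathcal B)\|\le k^\beta\Big(\sum_g\sum_{\mathcal B}o_g(\mathcal B)^q\Big)^{1/q}\le k^\beta m^{1/q}\,\mathrm{OPT}.
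$$

For the expectation, apply Hölder's inequality with weights $o_g(\mathcal B)$. With sums over the same range, it is at most

$$
\Big(\mathbb E\sum o_g(\mathcal B)\,p_t(\mathcal B)\Big)^{1/q}\Big(\mathbb E\sum o_g(\mathcal B)\,\lambda_{t,g}^{1/\beta}\Big)^{\beta}\le(m\,\mathrm{OPT})^{1/q}(k\,\mathrm{OPT})^\beta .
$$

The first factor uses the fact that each cluster is covered at most once. The second uses (2) and $\sum_g\lambda_{t,g}^{1/\beta}=1$. $\square$

**Lemma D.2.** $\mathbb E\|F^k\|\le(4k^\beta/\beta)\,\mathbb E\Delta$.

*Proof.* Let $W_t$ count the wasted selections before time $t$, so that $u_t=k-t+W_t$ clusters are uncovered. Define $\Psi_t=\|F^t\|(W_t/u_t)^{1/q}$, with $\Psi_t=0$ if $W_t=0$. Then $\Psi_1=0$. If $W_k\ge1$ then $\|F^k\|=\Psi_k$, and otherwise all clusters are covered and $\|F^k\|\le\Delta$.

Fix $1\le t<k$ and drop the index $t$ from $F,W,u,\Psi,p$. Let $S$ be the union of the covered clusters, and let $\omega=p(S)$. Hölder's inequality gives

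$$
\omega\|F\|\le\|F(S)\|\le\sum_{s<t}\Delta_s .
$$

If $J_t$ is wasted, then $\Psi_{t+1}\le\Psi+\|F\|u^{-1/q}$. If $J_t$ covers a cluster and $W=0$, then $\Psi_{t+1}=0$.

Now let $W\ge1$, so that $1\le W\le u-1$, and suppose that $J_t$ covers $\mathcal B$. By (4) for the complement of $\mathcal B$, we have $\|F^{t+1}\|\le(1-p(\mathcal B))^{1/q}\|F\|+\Delta_t$. Using $x^{1/q}\le1+(x-1)/q$,

$$
\Psi_{t+1}\le\Psi\Big(\frac{u(1-p(\mathcal B))}{u-1}\Big)^{1/q}+\Delta_t\le\Psi\Big(1+\frac{1-u\,p(\mathcal B)}{q(u-1)}\Big)+\Delta_t .
$$

By Cauchy–Schwarz over the $u$ uncovered clusters,

$$
\sum_{\mathcal B}p(\mathcal B)(1-u\,p(\mathcal B))\le(1-\omega)-(1-\omega)^2\le\omega .
$$

Also $\Psi/(u-1)\le\|F\|u^{-1/q}$, because $W^{1/q}\le u-1$. For every value of $W$ we obtain

$$
\mathbb E_t\Psi_{t+1}\le\Psi+2\omega\|F\|u^{-1/q}+\mathbb E_t\Delta_t\le\Psi+2(k-t)^{-1/q}\sum_{s<t}\Delta_s+\mathbb E_t\Delta_t .
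$$

Sum over $t$ and use $\sum_{v=1}^{k-1}v^{-1/q}\le k^\beta/\beta$. This gives $\mathbb E\|F^k\|\le\mathbb E\Psi_k+\mathbb E\Delta\le(2+2k^\beta/\beta)\,\mathbb E\Delta$, and $k^\beta/\beta\ge1$. $\square$

**Proof of Theorem 4.2.** Since $\Phi(\Theta_k)\le\|F^k\|$, the two lemmas give the ratio $24K^2m^{1-\beta}k^{2\beta}/\beta$.

If $m\le k^2/e^2$, the choice $\beta=1/\ln(k^2/m)$ makes this $24eK^2m\ln(k^2/m)$. Otherwise $q=\max\{2,\ln m\}$ gives $m^{1/q}\le e$ and $\beta\ge1/2$, so the ratio is at most $48eK^2k^2$. In that range $m\ln(1+k^2/m)\ge k^2\ln(1+e^2)/e^2\ge k^2/4$, which completes the proof. $\square$
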